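# More often and earlier? Sharp limits on the effect of integration on information exchange in product development

Claude

*Autonomous unpublished manuscript*

Simulation of Integrated Product Development (IPD) has suggested that a midstream activity reviews upstream information more often and earlier once it accounts for downstream concerns. This article determines how far that principle is true. The downstream system may have any size, provided that fresher midstream work never lowers information quality and that the system either decides in order within a period or is attached through a single impulse-type link.

The main result concerns a long-project limit with continuously varying data and with rework that is linear in the backlog, or smooth and polynomially bounded with an increasing, convex marginal cost. The review patterns that optimal integration can produce are exactly those above an explicit floor, and one downstream activity suffices to produce each of them. For linear rework, the floor is $1/\sqrt2$ times the isolated frequency. For merely convex rework, no uniform positive floor exists.

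In the same limit with linear rework, the principle is proved for identical activities: any number that decide in order, or two that decide simultaneously under a condition on setup times. Requiring at least the isolated frequency costs at most 2.34% of the midstream activity's avoidable time in isolation, and the exact worst case is determined.

**Keywords:** Integrated product development, overlapping, information exchange, dynamic programming, comparative statics

## 1. Introduction

When development activities overlap, each of them works from information that is still changing. Reviewing that information takes time and may reveal nothing usable, whereas postponing the review lets a backlog of rework accumulate. IPD adds a third consideration: an activity that keeps its work current passes better information to its successors. Frequent and early exchange has therefore long been regarded as a mark of an integrated process (Clark and Fujimoto, 1991).

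Yassine et al. (2013) made this view testable. In their model, an upstream activity (A) feeds a midstream activity (B), whose rework improves the information available to a downstream activity (C). They compared an *isolated* (B), which minimizes its own time, with an *integrated* (B), which follows the policy that is best for the whole process. In every reported simulation, the integrated activity reviewed at least as often and at least as early. They proposed that these findings extend to processes of any size and that managers use them to recognize a poorly run process. Checking this by computation is impractical, because the state space grows exponentially with the number of activities.

In this article, we fix (B) and ask which behaviors can be optimal for it as the downstream system varies. Section 3 defines the admissible downstream systems, which include the one simulated by Yassine et al. (2013), and proves two laws that hold for every horizon. It also shows that, under convex rework alone, integration can eliminate almost all of the reviews of (B).

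Section 4 contains the main result. For long projects with linear rework or convex marginal rework, we identify every review pattern that integration can produce. The frequency must stay above a floor that depends only on the data of (B), and there is no other restriction on frequency or timing.

Section 5 returns to the original principle, for long projects with linear rework. We prove it for a class of identical activities that includes the base data of Yassine et al. (2013), and we find the worst-case cost of imposing its frequency part as a rule. Section 6 illustrates the results, and Section 7 concludes.

## 2. Literature review

Ha and Porteus (1995) optimized the timing of progress reviews between product and process design. Krishnan et al. (1997) related the best degree of overlap to upstream evolution and downstream sensitivity, and Loch and Terwiesch (1998) optimized overlap and communication together. Yassine et al. (2008) derived rules for incorporating information as it arrives. These models have a single receiving activity, so the effect of further activities on its policy does not arise.

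The closest work is Yassine et al. (2013), who obtained a threshold policy for the isolated activity and studied the integrated one by simulation. Yassine et al. (2012) formulated the dynamic program for any number of sequential activities and also examined frequency and timing by simulation. To our knowledge, no bound on either effect has been proved.

Several of our tools come from inventory theory. In deterministic lot sizing, $\sqrt2$ is the familiar break-even factor between one cycle and two. It appears in the integer-multiple rule for two stages (Schwarz, 1973) and in power-of-two rounding (Roundy, 1985); see Segev (2025) for recent work on dynamic policies. Our extremal downstream activity adapts the nested two-stage model, and one of our lower bounds allocates setup costs in the manner of Atkins and Iyogun (1987). That literature mainly constructs inexpensive schedules for a given deterministic system. Here we bound the behavior of an exactly optimal policy in an unspecified stochastic system, and Theorem 2 shows that randomness can destroy the deterministic picture.

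Testing a policy by inserting an update is also a standard argument, used for example by Liu et al. (2022) for a single data source. We extend it to a network by randomizing the downstream reviews so that the insertion leaves the downstream process unchanged.

## 3. The integrated process model with any number of activities

There are $n$ periods and $k$ dependent activities. Activity 1 is (B) and activity 2 is (C). Let $r_j$ be the last period in which activity $j$ performed rework, with $r_j=0$ initially.

In a period $i<n$, activity $j$ may *review* (consider) its information, which takes a setup time $f^j\ge0$. If the review succeeds, the activity performs rework, which takes
$$\beta^j+\alpha_i^j\gamma^j(i-r_j),$$
and $r_j$ becomes $i$. Here $\beta^j\ge0$ is a second setup time, $\alpha_i^j\ge 0$ is non-decreasing in $i$, and $\gamma^j$ is non-decreasing and convex with $\gamma^j(0)=0$. We call $\alpha_i^j\gamma^j(i-r_j)$ the *rework time*. In period $n$ every activity reviews and reworks. Superscripts are omitted for (B).

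A review by (B) succeeds with probability $q_i=1-p_i>0$, independently of the past. Outcomes within a period are drawn in the order $1,\dots,k$. A review by activity $j\ge2$ succeeds with probability $q_i^j(r_1,\dots,r_{j-1})$, evaluated at the updated values. The downstream system $2,\dots,k$ is *admissible* if it is of one of the following types.

* **Simultaneous.** All decisions of a period are made at its start. Only (C) depends directly on (B), and it does so through an *impulse*: its success probability is $\bar q_i$ if (B) reworks in period $i$, and $\underline q_i\le\bar q_i$ otherwise.
* **Ordered.** Each activity decides after seeing the outcomes of the lower-numbered activities, and every $q_i^j$ is non-decreasing in $r_1$.

The first type with $k=2$ contains the model simulated by Yassine et al. (2013). Neither type restricts the number of downstream activities, the size of their costs, or the way they depend on lower-numbered downstream activities.

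With $\mathbf r=(r_1,\dots,r_k)$, the integrated policy solves
$$R_i(\mathbf r)=\min E\big[\text{total time spent in period } i+R_{i+1}(\mathbf r')\big],\qquad R_{n+1}=0, \tag{1}$$
where $\mathbf r'$ is the next state. The isolated policy solves Equation (1) for (B) alone. Both are deterministic Markov policies, with ties broken arbitrarily.

We use the two metrics of Yassine et al. (2013). $PVI$ is the relative change, due to integration, in the expected number of reviews by (B) before period $n$. $\bar T$ is the average time of those reviews, weighted by their probabilities and expressed here as a fraction of $n$.

As an example, let $n=9$ and give (B) the data $q_i=1$, $\alpha_i=2i$, $\gamma(y)=y$, and $f+\beta=13$. Up to a constant, its time is 13 per review plus the sum of the squared gaps between reworks. This equals 53 for the review set $\{3,6\}$, 54 for $\{4\}$ and $\{5\}$, and at least 55 for any other set.

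Now add a (C) that has no setup times and succeeds exactly when (B) reworks in the same period. Let $\gamma^C(y)=y$, with $\alpha^C_i=1$ for $i\le5$ and $\alpha^C_i=2$ afterward. Its time is 18 minus the date of its last rework up to period 5. The unique integrated optimum for (B) is therefore $\{5\}$. Integration halves the number of reviews and moves their average date from 4.5 to 5.

Both parts of the principle can thus fail. The next theorem gives two laws that always hold.

**Theorem 1.** *For every horizon and every admissible downstream system:*

*(i) The expected rework time of the integrated (B) is at most the expected rework and setup time of the isolated (B).*

*(ii) Suppose that $\gamma(y)=y$. Start both policies in the same period with the same $r_1$ and with any downstream state. Let $Y$ be the next rework date of the integrated (B), and let $X_2$ be the second-next rework date of the isolated (B), or $n$ if there is only one. Then $E\alpha_Y\le E\alpha_{X_2}$. In particular, $EY\le EX_2$ if $\alpha_i$ increases linearly.*

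**Proof.** See Appendix A.

In the sense of part (ii), integration makes (B) skip at most one rework. Without a further condition on $\gamma$, however, no fixed share of the reviews need survive.

**Theorem 2.** *For each integer $d\ge2$, there is a three-activity process with simultaneous decisions, time-invariant data, convex rework, and no setup times for (C), such that*
$$\limsup\,(1+PVI)\le\frac{d+1}{2^d-1}$$
*as $n\to\infty$ through multiples of $d+1$.*

**Proof.** See Appendix A.

In this process, (C) occasionally needs urgent help from (B). A voluntary review by (B) is partly wasted if such a request follows soon afterward, and this small risk outweighs the benefit of the review. It is then best for (B) to wait for requests.

## 4. The integrated process model for long projects

We now let the number of periods grow. The setup times of (B) are fixed, with $f+\beta>0$. Let $q_i=q(i/n)$ and $\alpha_i=\alpha(i/n)$, where $q$ is continuous, positive, and non-decreasing on $[0,1]$, and write $p=1-q$. We consider two classes of rework.

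* **(L) Linear rework.** Here $\gamma(y)=y$, and $\alpha$ has a continuous positive derivative. Put $w=\alpha'/2$ and $\Gamma(g)=g^2$.
* **(N) Convex marginal rework.** Here $\gamma(y)=\Gamma(y/\sqrt n)$, and $\alpha$ is continuous and positive. The function $\Gamma$ is twice continuously differentiable on $[0,\infty)$ and grows at most polynomially, and $\Gamma''$ is non-decreasing and positive on $(0,\infty)$. Put $w=\alpha$.

The data of Yassine et al. (2013) are the case $n=10$ of class (L), with $\alpha(x)=x$ and $q(x)=\max\{x,0.1\}$.

In class (L), an amount $n\int_0^1\alpha$ of rework is incurred under every policy. We call the remainder of an activity's time its *avoidable time*. In class (N), we count all time as avoidable. In both classes, a gap of $g\sqrt n$ periods near period $nx$ causes avoidable rework of about $w(x)\Gamma(g)$.

The expected setup time per rework is $K(x)=\beta+f/q(x)$. Define two cycle lengths, $\tau(x)$ and $\sigma(x)$, by
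$$w\,[\tau\Gamma'(\tau)-\Gamma(\tau)]=K,\qquad w\,[\Gamma(\sigma)-2\Gamma(\sigma/2)]=K. \tag{2}$$
The first minimizes the time per unit length, $(K+w\Gamma(g))/g$. The second is the longest gap that is not worth cutting in half. In class (L), $\tau=\sqrt{K/w}$ and $\sigma=\sqrt2\,\tau$.

The *review profile* of a policy is the measure $\nu_n$ on $[0,1]$ that places mass $n^{-1/2}P\{\text{(B) reviews in period } i\}$ at $i/n$, for each $i<n$. It records both frequency and timing. Convergence of profiles means weak convergence.

**Theorem 3.** *Let (B) belong to class (L) or (N). Then $\tau<\sigma\le\sqrt2\,\tau$, and the isolated profile converges to $dx/(q\tau)$. For a finite measure $\nu$ on $[0,1]$, the following are equivalent:*

*(i) $\nu$ is the limit of the integrated profiles for some sequence of admissible downstream systems, whose size and data may depend arbitrarily on $n$.*

*(ii) $\nu$ is such a limit for a sequence of three-activity processes with simultaneous decisions, an impulse link, and linear rework for (C).*

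*(iii) $\nu\ge dx/(q\sigma)$.*

**Proof.** See Appendix A.

Since $\sigma>\tau$, every activity in these classes can be made to review less often throughout the project. Since $\sigma\le\sqrt2\,\tau$, the reduction never exceeds $1-1/\sqrt2\approx29.3\%$ in any phase. The equivalence of (i) and (ii) shows that no admissible network, however large, produces a limiting profile that one downstream activity could not produce.

The theorem also gives the exact joint range of the two metrics.

**Corollary 1.** *In class (L), let $T_0$ be the limit of the isolated $\bar T$. A pair of real numbers $(P,T)$ is the limit of $(PVI,\bar T)$ for some sequence of admissible downstream systems if and only if*
$$P\ge\frac1{\sqrt2}-1\quad\text{and}\quad \lambda T_0\le T\le\lambda T_0+1-\lambda,\qquad\text{where }\lambda=\frac1{\sqrt2\,(1+P)}. \tag{3}$$

**Proof.** See Appendix A.

## 5. The integrated process model with identical activities or a frequency rule

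In the base case of Yassine et al. (2013), activities (B) and (C) have the same data. The next result shows that the principle is correct for long projects of this kind.

Call the process a *chain of identical activities* if all activities have the setup and rework data of (B), and a review by $j\ge2$ succeeds surely when $j-1$ reworks in the same period and with probability $q_i$ otherwise. A *calendar with cycle $g$* has dates $t_0=0$ and $t_{l+1}=t_l+\lceil g(t_l/n)\sqrt n\rceil$. From each positive date onward, every activity reviews until it succeeds or the next date arrives.

**Theorem 4.** *Consider a chain of identical activities of class (L), with $f>0$ and $q$ not constant. Suppose that one of the following holds:*

*(i) Decisions are simultaneous, $k=2$, and $f(2p^2+p-2)<2\beta(1-p^2)$ at $p=p(0)$. In this case put $\bar K=K-fp/[2q(1+p)]$.*

*(ii) Decisions are ordered and $k\ge2$ is fixed. In this case put $\bar K=K-(1-1/k)fp/q$.*

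*Then the calendar with cycle $\sqrt{\bar K/w}$ asymptotically minimizes the expected avoidable time, and the integrated profile of (B) converges to $\sqrt{K/\bar K}\,dx/(q\tau)$. In the limit, $PVI>0$ and $\bar T$ is strictly smaller than in isolation.*

**Proof.** See Appendix A.

The condition in (i) holds whenever $p(0)\le0.78$. It also holds for the base data $f=0.1$, $\beta=0.2$, and $p(0)=0.9$.

The reason for the result is that an activity reviewing together with its predecessor wastes fewer reviews and so prefers a shorter cycle. It pulls (B) toward that cycle, most strongly at the start of the project, when information is poorest.

For unequal activities, a manager might still insist on the isolated frequency as a minimum. Say that a sequence of policies *keeps pace* if $\liminf\nu_n(I)\ge\int_I dx/(q\tau)$ for every interval $I\subseteq[0,1]$. Let $W_n^{iso}$ be the expected avoidable time of the isolated (B), and put
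$$\eta=\max_{1\le z\le\sqrt2}\frac{(z-1)(2-z^2)}{4z}=0.0233\ldots \tag{4}$$

**Theorem 5.** *Let (B) belong to class (L). For every sequence of admissible downstream systems, there are randomized policies that keep pace and whose expected total time exceeds the integrated optimum by at most $(\eta+o(1))W_n^{iso}$. No smaller constant is valid, even for three-activity processes with simultaneous decisions.*

**Proof.** See Appendix A. The policy is summarized in Appendix B.

The bound is relative to the time of (B) alone, so it does not grow with the downstream system.

## 6. Numerical results and analysis

All figures in this section are evaluated from the formulas above. For $\Gamma(g)=g^d$ with $d\ge2$, Equation (2) gives $\tau/\sigma=[(1-2^{1-d})/(d-1)]^{1/d}$. Table 1 lists the resulting floors, and Table 2 evaluates Theorem 4 for $f=0.1$ and $\beta=0.2$.

**Table 1.** Smallest limiting $PVI$

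| Backlog function | Linear | $d=2$ | $d=3$ | $d=4$ | $d=10$ |
|---|---|---|---|---|---|
| $PVI$ | −29.3% | −29.3% | −27.9% | −26.5% | −19.7% |

**Table 2.** Ratio of integrated to isolated review frequency for identical activities

| Process | $q=0.1$ | $q=0.5$ | $q=0.9$ |
|---|---|---|---|
| Simultaneous, $k=2$ | 1.116 | 1.044 | 1.008 |
| Ordered, $k=2$ | 1.265 | 1.069 | 1.009 |
| Ordered, $k=10$ | 1.754 | 1.136 | 1.016 |

*Insight 1: Frequency of reviews. A lower frequency need not indicate poor integration.*

In long projects of class (L), any reduction up to 29.3% can be optimal, and a larger one cannot. The curvature assumption matters, since Theorem 2 with $d=10$ gives a reduction of almost 99%.

*Insight 2: Timing of reviews. More frequent reviews need not be earlier.*

If $T_0=0.5$ and integration adds 20% to the number of reviews, Equation (3) allows any average time between about 0.295 and 0.705 of the horizon.

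*Insight 3: Cost of a frequency rule. The isolated frequency is an inexpensive minimum.*

In long projects with linear rework, enforcing it need cost no more than 2.34% of the avoidable time of the isolated (B).

## 7. Summary and conclusions

This article examined whether downstream concerns make a midstream activity review more often and earlier. For long projects of classes (L) and (N) with admissible downstream systems, a frequency floor is the only general restriction on the review profile. For linear rework, the familiar principle holds for the identical activities of Theorem 4, and its frequency part is inexpensive to enforce for unequal activities.

Several cases remain open. We have not determined the floor for a given convex backlog function outside the two classes; Theorem 2 shows only that no positive floor covers them all. Simultaneous decisions with a non-impulse link from (B) are not covered, because Lemma A1 need not apply to them. Finally, the input quality of (B) is exogenous throughout, which excludes feedback to (B).

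## Appendices

### Appendix A: Proof of analytical results

Write $\pi$ for the integrated policy and $K_i=\beta+f/q_i$. A review by (B) has expected setup time $f+q_i\beta=q_iK_i$. Expected setup times can therefore be computed by charging $K_i$ for each successful review and nothing for a failed one.

Inserting a rework at $i$ between consecutive reworks at $r$ and $y$ lowers the rework time by
$$S(r,i,y)=\alpha_y[\gamma(y-r)-\gamma(i-r)-\gamma(y-i)]+(\alpha_y-\alpha_i)\gamma(i-r). \tag{A1}$$
Both terms are non-negative, non-increasing in $r$, and non-decreasing in $y$.

The following lemma is needed in the proofs of Theorems 1, 3, and 5. Let (B) make *extra* reviews in some periods in which $\pi$ prescribes none, chosen on the basis of the past and possibly at random. Apply $\pi$ to the *nominal* state, in which $r_1$ is replaced by the last rework $\hat r_1$ that did not come from an extra review.

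**Lemma A1.** *From any starting state, the downstream reviews can be randomized so that the nominal state evolves as under $\pi$ and the expected downstream time does not increase. Given the past, the joint law of a period's outcomes depends only on the nominal state and on whether an extra review is made. Moreover,*
$$E[\text{rework time saved by (B)}]\le E\sum_{\text{extra reworks } i}K_i. \tag{A2}$$

**Proof.** In an ordered system, an activity $j\ge2$ that is told to review does so with probability
$$q_i^j(\hat r_1,r_2,\dots,r_{j-1})\,/\,q_i^j(r_1,r_2,\dots,r_{j-1}),$$
where $0/0$ is read as 0. This ratio is at most one because $\hat r_1\le r_1$. The activity then reworks with its nominal probability.

In a simultaneous system, nothing changes in periods without an extra review. In a period with one, if (C) is told to review, it does so with probability $\underline q_i/(q_i\bar q_i+p_i\underline q_i)$. It then reworks with the nominal probability $\underline q_i$. The later activities depend on (B) only through (C), so the whole nominal transition has the required law.

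In both cases, the downstream reworks keep their law and the expected number of reviews by each downstream activity does not rise. The modified policy cannot improve on $\pi$, which gives (A2). ∎

**Proof of Theorem 1.** (i) Let an imaginary copy of (B) follow the isolated policy. Whenever the copy reviews, (B) also reviews, as an extra review if necessary, and the two share the outcome. The reworks of (B) then include those of the copy, so by (A1) its rework time is at most the copy's. The extra setup times are also at most the copy's. Now apply (A2).

(ii) Let $r$ be the common value of $r_1$. Define three quantities:

* $H_i$ is the maximum of $E\alpha_Y$ over all states with $r_1=r$ at the start of period $i$;
* $Z_i$ is $E\alpha_{X_2}$ for the isolated policy started in period $i$ in state $r$;
* $U_i$ is the expected value of $\alpha$ at the isolated rework that follows a rework at $i$.

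We show by backward induction that $H_i\le Z_i$. Both equal $\alpha_n$ at $i=n$. Since $\alpha_i\le H_{i+1}$, we always have $H_i\le H_{i+1}$. This settles the case in which the isolated policy does not review at $i$, because then $Z_i=Z_{i+1}$.

Suppose that it does review, so that $Z_i=q_iU_i+p_iZ_{i+1}$. Optimality of the review gives
$$K_i\le R^{iso}_{i+1}(r)-R^{iso}_{i+1}(i)-\alpha_i(i-r).$$
From state $r$, one may copy the decisions that are optimal from state $i$, at an additional expected time of $(i-r)U_i$. Hence $K_i\le(i-r)(U_i-\alpha_i)$.

If $\pi$ also has (B) review, then $E\alpha_Y\le q_i\alpha_i+p_iH_{i+1}\le Z_i$. Otherwise, make one extra review at $i$, with success indicator $I$. By (A1) and (A2),
$$(i-r)E[I(\alpha_Y-\alpha_i)]\le q_iK_i,$$
where $Y$ is the next nominal rework. Thus $E[I\alpha_Y]\le q_iU_i$. Conditioning on the outcomes of period $i$ gives $E[(1-I)\alpha_Y]\le p_iH_{i+1}$. Adding these two inequalities completes the induction. ∎

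**Proof of Theorem 2.** Put $\epsilon=2^{-d}$. Give (B) the data $q_i=\alpha_i=1$, $\gamma(y)=(y-d-1)^+$, $f=d+1-\epsilon$, and $\beta=0$. Give (C) no setup times, $\alpha^C_i=1$, $\gamma^C(y)=2(y-d)^+$, $\bar q_i=1$, and $\underline q_i=1/2$. Generate the unassisted outcomes of (C) by independent fair coins, one per period.

A gap of length $y$ costs (B) exactly $y+(d+1-y)^+-\epsilon$. We have $(d+1-y)^+-\epsilon\ge-\epsilon y/(d+1)$, with equality only at $y=d+1$. The isolated policy therefore has $n/(d+1)$ gaps.

Activity (C) pays 2 for each period $i$ that it enters with $i-r_2>d$. Charge each gap of (B) with $(d+1-y)^+-\epsilon$ plus the payments of (C) during that gap. The total time is $n$ plus the sum of the charges.

Consider a gap that starts at $s\le n-d-1$. With conditional probability $2\epsilon$, the coins of periods $s+1,\dots,s+d-1$ all fail. On this event there are two possibilities. If (B) reviews by period $s+d$, then $(d+1-y)^+\ge1$. If it does not, the coin of period $s+d$ fails with probability $1/2$, and (C) then pays 2 in period $s+d+1$. Under any policy, the conditional expected charge is therefore at least $2\epsilon-\epsilon=\epsilon$.

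At most $d$ gaps start later, and each has charge at least $-\epsilon$. If $N$ is the number of gaps, the expected total charge is thus at least $\epsilon(EN-2d)$.

Now let (C) always review, and let (B) review exactly when $i-r_2=d$. Then (C) pays nothing. Each gap of (B) ends one period after the first run of $d-1$ failed coins, so its mean length is $(2^d-2)+1$. Its length is $d$ with probability $2\epsilon$ and is larger otherwise, so its expected charge is $\epsilon$. By the renewal-reward theorem, the expected total charge is $\epsilon n/(2^d-1)+o(n)$. Hence the optimal policy has $EN\le n/(2^d-1)+o(n)$. ∎

The remaining proofs use the setting of Section 4. Put
$$\Lambda(g)=g\Gamma'(g)-\Gamma(g),\qquad D(a,b)=\Gamma(a+b)-\Gamma(a)-\Gamma(b),\qquad \Delta(g)=D(g/2,g/2).$$
The functions $\Lambda$ and $\Delta$ increase continuously and strictly from 0 to $\infty$, so $\tau$ and $\sigma$ are well defined and continuous. The function $D$ is non-decreasing in $a$. For $a>0$ it is strictly increasing in $b$, and it is convex in $b$ because $\Gamma''$ is non-decreasing. Let $\mu_n=q\,\nu_n$ be the profile of the reworks of (B).

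A closed interval $J=[x_0,x_1]$ defines a *window* of periods from $u=\lceil nx_0\rceil$ to $u'=\lfloor nx_1\rfloor$. Let $w^-$ and $w^+$ be the minimum and maximum of $w$ on $J$, and let $K^+$ be the maximum of $K$. In class (L), the avoidable rework of a gap $(r,y)$ is
$$\alpha_y(y-r)-n\int_{r/n}^{y/n}\alpha=n\int_{r/n}^{y/n}\alpha'(x)(x-r/n)\,dx.$$
In both classes, a gap of $g\sqrt n$ periods inside the window therefore has avoidable rework between $w^-\Gamma(g)$ and $w^+\Gamma(g)$. Inside the window we also have
$$S(r,i,y)\ge w^-D\Big(\frac{i-r}{\sqrt n},\frac{y-i}{\sqrt n}\Big). \tag{A3}$$
This follows from the second term of (A1) in class (L) and from the first term in class (N).

The nominal reworks cut a window into *cycles*. For a cycle from $s$ to $Y$ and an integer $h\ge1$, the *insertion rule* is as follows: in every period from $s+h$ on and before $u'$, (B) reviews unless it has already reworked since $s$. Let $Z\le Y$ be its first rework after $s$, capped at $u'$.

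**Lemma A2.** *Given the past at $s$, we have $E(Z-s)\le h+1/q(0)$. The cycle contains one extra rework if $Z<Y$ and none otherwise. The rework time saved is at least $w^-D(h/\sqrt n,(Y-Z)/\sqrt n)$, whatever is inserted in other cycles.*

**Proof.** Every review succeeds with probability at least $q(0)$, which gives the first claim. The second follows from the definition of the rule. If $Z<Y$, then $Z\ge s+h$ and no other rework lies strictly between $s$ and $Y$. By the monotonicity of (A1), the saving is at least $S(Z-h,Z,Y)$, and (A3) applies. ∎

Next we construct the extremal downstream activity. Given $M>0$ and a continuous function $v>0$, the *tied* activity (C) decides simultaneously with (B) and has the following data:

* setup times $Mf$ and $M\beta$;
* $\gamma^C(y)=y$ and $\alpha_i^C=2\int_0^{i/n}v$;
* $\bar q_i=1$ and $\underline q_i=0$.

We treat the isolated model as the case $M=0$, $v=0$. For a continuous function $\kappa>0$, an integer $m\ge1$, and $z>0$, define at each point $x$
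$$\Phi_\kappa(m,z)=\frac{m\kappa+MK+mw\Gamma(z/m)+vz^2}{z},\qquad G_\kappa=\min_z\Phi_\kappa(1,z).$$
The minimizer $g_\kappa$ is the unique solution of
$$w\Lambda(z)+vz^2=\kappa+MK,$$
and it is continuous in $x$ and in the value of $\kappa$. Call $\kappa$ *regular* if $\Phi_\kappa(m,z)\ge G_\kappa$ for all $x$, $m$, and $z$. In the isolated model every $\kappa$ is regular, because $\Phi_\kappa(m,z)=\Phi_\kappa(1,z/m)$.

**Lemma A3.** *In the tied or isolated model, let $W_n$ be the expected avoidable time of a policy.*

*(i) If $\kappa$ is regular, every sequence of policies satisfies*
$$\frac{W_n}{\sqrt n}+\int(\kappa-K)\,d\mu_n\ge\int_0^1G_\kappa\,dx-o(1).$$

*(ii) Optimal policies satisfy $W_n/\sqrt n\le\int_0^1 G_K\,dx+o(1)$.*

*(iii) If every $\kappa$ uniformly close to $K$ is regular, optimal policies satisfy $\mu_n\to dx/g_K$.*

**Proof.** (i) Every rework of (C) is also a rework of (B). In a period in which both review, the expected setup time of (C) is $MK_i$ times its probability of rework. In other periods (C) cannot succeed. It therefore suffices to bound, on each sample path, the avoidable rework plus a price $\kappa$ for each rework of (B) and a price $MK$ for each rework of (C).

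Fix $\epsilon>0$. Partition $[0,1]$ into intervals on each of which the minima of $\kappa$, $K$, $w$, and $v$ are at least $1-\epsilon$ times their maxima. Add the window endpoints to both sets of reworks. This does not raise the rework time, and it adds only $O(1)$ to the prices.

Consider a gap of (C) in a window, of length $z\sqrt n$ and made up of $m$ gaps of (B). By Jensen's inequality it contributes at least $(1-\epsilon)z\Phi_\kappa(m,z)\ge(1-\epsilon)zG_\kappa$, evaluated at any point of the interval. Sum over the gaps, let $n\to\infty$, and then let $\epsilon\to0$.

(ii) Use the calendar with cycle $g_K$. Except with probability $O(ne^{-cn^{1/4}})$ for some $c>0$, every date is followed by a rework within $n^{1/4}$ periods. All times are polynomially bounded in $n$, so the exceptional event is negligible. Each cycle therefore contributes at most $(1+M)K+w\Gamma(g_K)+vg_K^2+o(1)$ in expectation, uniformly over the cycles. The bound follows as a Riemann sum.

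(iii) Let $\phi$ be continuous, and take $\kappa=K+\epsilon\phi$ with $|\epsilon|$ small. Parts (i) and (ii) give
$$\liminf\ \epsilon\int\phi\,d\mu_n\ge\int(G_\kappa-G_K)\,dx\ge\epsilon\int\frac{\phi}{g_\kappa}\,dx,$$
where the last step uses $G_K\le\Phi_K(1,g_\kappa)$. Divide by $\epsilon$, and let $\epsilon\to0$ from each side. ∎

**Lemma A4.** *Let $g>0$ be continuous, and let $\theta<1$ satisfy $w\Delta(g)<\theta K$ on $[0,1]$. Put $v=[(1+M)K-w\Lambda(g)]/g^2$. For all large $M$, we have $v>0$ and $g_K=g$, and every continuous $\kappa$ with $\theta K\le\kappa\le2K$ is regular.*

**Proof.** Uniformly in $x$, $v=MK/g^2+O(1)$, so $v>0$ for large $M$. The equation defining $g_K$ then gives $g_K=g$. Define the continuous function $g_1>g$ by $w\Delta(g_1)=\theta K$.

Suppose first that $z\le g_1$. The function $\Phi_\kappa(m,z)$ is convex in $m$, and
$$\Phi_\kappa(2,z)-\Phi_\kappa(1,z)=[\kappa-w\Delta(z)]/z\ge0.$$
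Hence $m=1$ is best.

Suppose next that $z\ge g_1$. The function $MK/z+vz$ increases beyond $\sqrt{MK/v}$, which tends uniformly to $g$. For large $M$, therefore,
$$\Phi_\kappa(m,z)\ge MK/g_1+vg_1=MK(1/g_1+g_1/g^2)+O(1).$$
On the other hand, $G_\kappa\le\Phi_\kappa(1,g)=2MK/g+O(1)$. The difference of the two leading terms is $MK(g_1-g)^2/(g_1g^2)$, which tends uniformly to infinity. ∎

**Proof of Theorem 3.** Integration by parts gives
$$\Lambda(g)=\int_0^g y\,\Gamma''(y)\,dy,\qquad\Delta(g)=\int_0^g\min(y,g-y)\,\Gamma''(y)\,dy.$$
Thus $\Delta(g)<\Lambda(g)$ for $g>0$, and $\sigma>\tau$.

On $[0,\sqrt2g]$, the function $\min(y,\sqrt2g-y)-y\mathbf 1\{y\le g\}$ has integral zero. It is non-positive up to $g$ and non-negative afterward. Since $\Gamma''$ is non-decreasing, $\Delta(\sqrt2g)\ge\Lambda(g)$, and so $\sigma\le\sqrt2\,\tau$. The limit of the isolated profile is Lemma A3(iii) with $M=0$.

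*(i) implies (iii).* Fix $J$, define $\sigma_J$ by $w^-\Delta(\sigma_J)=K^+$, and take $h=\lceil\sigma_J\sqrt n/2\rceil$. Condition on the past at the start $s$ of a cycle, and apply the insertion rule to that cycle only. Lemmas A1 and A2 and Jensen's inequality give
$$w^-D\Big(\frac{\sigma_J}2,\frac{E(Y-Z)}{\sqrt n}\Big)\le K^+=w^-D\Big(\frac{\sigma_J}2,\frac{\sigma_J}2\Big).$$
Hence $E(Y-Z)\le\sigma_J\sqrt n/2$, and
$$E(Y-s)\le\sigma_J\sqrt n+1+1/q(0).$$
This bound concerns only the nominal process, so it holds for $\pi$ itself. It does not involve the downstream data.

The cycle lengths add up to $u'-u$. The expected number of cycles is therefore at least $(u'-u)/(\sigma_J\sqrt n+1+1/q(0))$, and $\liminf\mu_n(J)\ge|J|/\sigma_J$. Since $J$ is closed, any weak limit $\mu$ satisfies $\mu(J)\ge|J|/\sigma_J$. Filling an arbitrary interval with short disjoint closed intervals gives $\mu\ge dx/\sigma$, which is (iii). The argument applies equally along subsequences.

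*(iii) implies (ii).* First let $\nu=dx/(qg)$, where $g$ is continuous and $0<g<\sigma$. By compactness, some $\theta<1$ satisfies the hypothesis of Lemma A4. Lemma A3(iii) then shows that a tied activity produces $\nu$.

Every measure satisfying (iii) is a weak limit of measures of this form, because its excess over the floor is a weak limit of positive continuous densities. Weak convergence of finite measures on $[0,1]$ is metrizable, so a diagonal sequence gives (ii).

Finally, (ii) is a special case of (i). ∎

**Proof of Corollary 1.** If $PVI$ converges, the profiles have bounded mass and hence a convergent subsequence. By the proof of Theorem 3, its limit is the floor plus a non-negative measure. Conversely, Theorem 3 shows that every finite non-negative measure can occur as this excess. The floor has mean $T_0$ and carries the fraction $\lambda$ of the total mass. The excess can have any mean in $[0,1]$. ∎

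**Proof of Theorem 4.** We first price the reworks.

In case (ii), a rework costs $f+\beta$ in setup time if the predecessor reworks in the same period, and it is priced at $K$ otherwise. A maximal run of $l\le k$ consecutive activities that rework together is therefore priced at $l(f+\beta)+fp/q\ge l\bar K$.

In case (i), call a period *joint* if both activities review and (C) succeeds. Given the past and given that a period is joint, (B) succeeds with probability $\rho=1/(1+p)$. Call a joint period in which (B) fails a *miss*, and call a rework outside the joint periods a *solo*. All reworks are priced at $K$, except that those of (C) in joint periods are priced at $K'=\beta+\rho f/q$. Thus $\bar K=(K+K')/2$. With $\delta=(K-K')/(K+K')$, the hypothesis says that $\delta<\rho/2$ on $[0,1]$.

In case (i), the calendar has expected setup time $2\bar K+o(1)$ per date. In case (ii), implement the calendar by letting each activity $j\ge2$ review only when its predecessor has just succeeded, which gives $k\bar K+o(1)$ per date. As in Lemma A3(ii), the optimum satisfies
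$$W_n/\sqrt n\le2k\int_0^1\sqrt{\bar Kw}\,dx+o(1). \tag{A4}$$

For the lower bound, partition $[0,1]$ finely and cut all gaps at the window endpoints. In each window, replace $w$, $\rho$, and the prices by their minima, and compute $\bar K$ and $\delta$ from these values. Measure time in units of $\sqrt{n\bar K/w}$ periods. Let $\ell$ be the length of the window, and let $\Sigma=\sum(g-1)^2$, summed over the gap lengths $g$ of all activities.

We claim that the expected avoidable time in the window is at least
$$\bar K\,(2k\ell+c\,E\Sigma)-O(1), \tag{A5}$$
where $c>0$ does not depend on the partition once it is sufficiently fine. Since $\sum(1+g^2)=2k\ell+\Sigma$, this is immediate in case (ii), with $c=1$.

In case (i), the same computation gives the lower bound
$$\bar K\big(4\ell+E\Sigma+\delta\,E[N_{solo}-N_{miss}]\big)-O(1),$$
where $N_{solo}$ and $N_{miss}$ count the solos and misses inside the window. For fine partitions, $2\delta/\rho$ is bounded away from one. It therefore suffices to prove
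$$E\big[\Sigma+\tfrac\rho2(N_{solo}-N_{miss})\big]\ge-\tfrac\rho2. \tag{A6}$$

Charge $(g-1)^2$ when a gap of length $g$ ends, $\rho/2$ for a solo, and $-\rho/2$ for a miss. Define the potential
$$U(a)=\min\Big\{\frac\rho2,\ \frac{\rho a^2}{1+\rho}\Big\}.$$
Let $a_0$ be the backlog of (B) just after one joint period, or zero at the start of the window. Let $a$ be its backlog when the next joint period occurs. We use two inequalities.

*Between joint periods.* The charges for the solos and for the gaps of (C) between the two periods are at least $U(a_0)-\rho[(a-1)^+]^2$. This is clear if there is a solo. Otherwise (C) has a single gap $g=a-a_0$. Then $(1-g)^++(a-1)^+\ge a_0$, and the Cauchy–Schwarz inequality gives
$$(g-1)^2+\rho[(a-1)^+]^2\ge\rho a_0^2/(1+\rho).$$

*At a joint period.* Here (B) succeeds with probability at least $\rho$. The expected charge for its outcome, plus the expected new potential, is therefore at least
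$$\rho(a-1)^2+(1-\rho)\big(U(a)-\rho/2\big).$$
This quantity is at least $\rho[(a-1)^+]^2$. That is clear if $U(a)=\rho/2$, which holds whenever $a\ge1$. Otherwise it follows from the Cauchy–Schwarz bound
$$(1-a)^2+\frac{1-\rho}{1+\rho}\,a^2\ge\frac{1-\rho}2.$$

Add the two inequalities over all joint periods in the window. The potentials telescope, the last one is at most $\rho/2$, and all omitted charges are non-negative. This proves (A6), and hence (A5).

Summing (A5) over the windows shows that (A4) is asymptotically exact. It also shows that, for optimal policies, $\limsup_n n^{-1/2}\sum_JE\Sigma$ tends to zero with the mesh of the partition. The number $N$ of gaps of (B) in a window satisfies $|N-\ell|\le\epsilon N+\Sigma/\epsilon$ for every $\epsilon>0$. Hence $\mu_n\to\sqrt{w/\bar K}\,dx$, which gives the stated profile.

Finally, $1-\bar K/K$ equals $fp/(\beta q+f)$ multiplied by $1/[2(1+p)]$ in case (i) and by $1-1/k$ in case (ii). Both products are strictly increasing in $p$. Thus $\sqrt{K/\bar K}$ is at least one, non-increasing in $x$, and not constant. Multiplying the isolated density by this factor strictly raises its mass. By Chebyshev's integral inequality, it strictly lowers its mean. ∎

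**Proof of Theorem 5.** By Lemma A3, $W_n^{iso}\sim2\sqrt n\int\sqrt{Kw}\,dx$.

*Upper bound.* Partition $[0,1]$ and consider one window, of $L=u'-u$ periods. Let $N$ be the expected number of its cycles under $\pi$, and put
$$N^*=L\sqrt{w^-/(nK^+)},\qquad z=N^*/N.$$
If $z\le1$, leave the window unchanged.

Otherwise, consider applying the insertion rule in every cycle, with $h=\lceil L/(2N)\rceil$. Let $Q\le N$ be the expected number of extra reworks. Let $G$ be the expected sum of the lower bounds on savings in Lemma A2. Here $D(a,b)=2ab$, and $L/N\to\infty$ because $z>1$. Consequently,
$$G\ge\frac{2w^-h}{n}\big[L-N(h+1/q(0))\big]=(1-o(1))\,\frac{K^+Nz^2}{2}.$$
By (A2), $G\le K^+Q\le K^+N$. Hence $z$ is bounded. Since $z^2/2\ge2(z-1)$, we also have $Q\ge N(z-1)$ for large $n$.

Use the rule in this window with probability $\varphi=N(z-1)/Q$. The expected number of reworks strictly inside the window becomes $N^*-1$. By Lemmas A1 and A2, the window adds to the expected total time at most
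$$\varphi(K^+Q-G)\le N(z-1)\Big(K^+-\frac GN\Big)\le K^+N^*\Big[\frac{(z-1)(1-z^2/2)}{z}+o(1)\Big].$$
The expression in brackets is at most $2\eta+o(1)$.

Do this in every window. Lemma A1 shows that insertions in one window do not change $Q$ or $G$ in another, and Lemma A2 shows that the savings add. Since $K^+N^*\sim\sqrt n\,|J|\sqrt{K^+w^-}$, refining the partition sufficiently slowly with $n$ gives policies that keep pace at an added time of at most $(\eta+o(1))W_n^{iso}$.

*Sharpness.* Let $z\in(1,\sqrt2)$ attain the maximum in Equation (4), and choose $\theta\in(z^2/2,1)$. Take the tied activity of Lemma A4 with $g=z\tau$. This is allowed because $w\Delta(g)=Kz^2/2$.

Apply Lemma A3(i) with $\kappa=\theta K$. Any sequence of policies that keeps pace satisfies
$$\frac{W_n}{\sqrt n}\ge\int\Big[G_{\theta K}+\frac{(1-\theta)K}{\tau}\Big]dx-o(1).$$
The optimum is at most $\sqrt n(\int G_K\,dx+o(1))$, and $G_K-G_{\theta K}\le(1-\theta)K/g_{\theta K}$. Moreover, $g_{\theta K}=z\tau\sqrt{(\theta+M)/(1+M)}$ and $K/\tau=\sqrt{Kw}$. The excess over the optimum, divided by $W_n^{iso}$, therefore has lower limit at least
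$$\frac{1-\theta}{2}\left(1-\frac1z\sqrt{\frac{1+M}{\theta+M}}\right).$$
Letting $M\to\infty$ and then $\theta\downarrow z^2/2$ brings this arbitrarily close to $\eta$. ∎

### Appendix B: Procedure for the policy of Theorem 5

The procedure takes the integrated policy $\pi$ as given and is applied to each window. The notation is that of the proof of Theorem 5.

**Step 0:** Evaluate $N$, $N^*$, and $z=N^*/N$. If $z\le1$, make no extra reviews in this window and go to Step 3.

**Step 1:** Set $h=\lceil L/(2N)\rceil$ and evaluate $Q$.

**Step 2:** With probability $\min\{1,N(z-1)/Q\}$, apply the insertion rule with delay $h$ in every cycle of the window. If $Q=0$, make no extra reviews.

**Step 3:** Run $\pi$ on the nominal state, and randomize the downstream reviews as in Lemma A1.
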